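\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\qedbox}{\hfill\rule{5pt}{5pt}\par\medskip}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Distance Preserving Edge Augmentation for Strong Structural Controllability: Exact Solutions, Approximation and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many edges can be added to a connected undirected network without changing prescribed distances from its $m$ leaders. This constraint maintains the distance-based bound on strong structural controllability. Abbas, Shabbir, Jaleel and Koutsoukos showed that for one node pair at distance $k$, the optimum is some clique chain. We extend their theorem to any collection of pairs. For one pair, we compute an optimal clique chain in polynomial time when $k\le6$, and prove that this is NP-hard for every fixed $k\ge7$. For a fixed number of leaders and prescribed distances at most $k$, we give a deterministic polynomial-time algorithm whose number of added edges is within a factor $O(k^{\beta_m}\log^m k)$ of the optimum. Here $\beta_m=\lceil m/2\rceil$ for $m\le5$ and $m=7,9$, and $\beta_m=5m/9$ otherwise. For every fixed $m$, no polynomial-time algorithm attains an exponent below $\lceil m/2\rceil$ unless $\mathrm{P}=\mathrm{NP}$. Under that assumption, our exponent is therefore optimal for up to five leaders, and for seven and nine.
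\end{abstract}

\section{Introduction}
A network with Laplacian dynamics is steered through a few of its nodes, called leaders. When the coupling weights are unknown, the relevant measure of the leaders' influence is the dimension of strong structural controllability (SSC), which is bounded from below by a quantity that depends only on distances to the leaders \cite{YAE}. New links make the network more robust, as measured by the Kirchhoff index \cite{Ellens}, but they may shorten these distances. A designer thus wants to add many links while keeping the distances that certify controllability.

Abbas, Shabbir, Jaleel and Koutsoukos \cite{ASJK} introduced this problem. Their main theorem says that a densest supergraph preserving the distance between \emph{one} pair of nodes is a clique chain. It does not say which clique chain, and the number of edges added by different choices can differ by an arbitrarily large factor. For several pairs, they show that $c$ runs of a randomized greedy algorithm add at least $\alpha\tau$ edges with probability at least $1-\exp(-c(\tau/T)^{\alpha\tau})$. Here $\tau$ is the optimum and $T$ counts the edges that can be added individually. When $T\ge2\tau$, this guarantee needs a number of runs exponential in $\tau$. They leave the design of efficient exact algorithms open.

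Let $m$ be the number of leaders and $k$ the largest prescribed distance. Approximation factors refer to the number of added edges, as in \cite{ASJK}. This paper contributes the following.
\begin{itemize}
\item We characterize the feasible and the optimal solutions for any collection of node pairs (Theorem~\ref{thm:grid}).
\item For one pair, we find an optimal clique chain in polynomial time if $k\le6$, and prove NP-hardness for every fixed $k\ge7$ (Theorems~\ref{thm:six} and~\ref{thm:seven}).
\item For fixed $m$, we give a deterministic polynomial-time $O(k^{\beta_m}\log^mk)$-approximation (Theorem~\ref{thm:approx}), where
\begin{equation}\label{eq:beta}
\beta_m=\begin{cases}\lceil m/2\rceil,& m\in\{1,2,3,4,5,7,9\},\\ 5m/9,&\text{otherwise.}\end{cases}
\end{equation}
In particular, two leaders cost only a polylogarithmic factor more than one.
\item For fixed $m$ and $\varepsilon>0$, we show that a factor $O(k^{\lceil m/2\rceil-\varepsilon})$ is NP-hard to attain (Theorem~\ref{thm:hard}). This matches the exponent in the first line of \eqref{eq:beta}.
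\end{itemize}

The closest later work is \cite{ASYK}, on directed networks. It solves the augmentation problem exactly for the zero forcing bound. For the distance bound, it gives directed versions of the clique chain theorem and of the randomized guarantee above. Edge additions are also studied through zero forcing in \cite{MHM,ZFS}. We know of no earlier hardness result or polynomial-time approximation guarantee for the distance preserving problem.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:exact} treats structure and exact solutions, Section~\ref{sec:approx} treats approximation, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and Problem Description}\label{sec:prelim}
\subsection{Notations}
Throughout, $\calG=(\calV,\calE)$ is a connected simple undirected graph with $n$ nodes and distance function $d=d_\calG$. The set of neighbors of $v$ is $\calN_v$. A function $g:\calV\to\mathbb Z$ is \emph{Lipschitz} if $|g(u)-g(v)|\le1$ for every $uv\in\calE$. We write $\|\cdot\|$ for the maximum norm and $\one$ for the all-ones vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$.

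\subsection{SSC and the Distance-based Bound}
The dynamics are $\dot x=-\mathcal Lx+\mathcal Bu$, where $\mathcal L$ is a Laplacian of $\calG$ with positive edge weights, and the columns of $\mathcal B$ are the indicator vectors of the leaders $\ell_1,\dots,\ell_m$. The \emph{dimension of SSC} is the least rank of the controllability matrix over all such weights.

Let $D_v=(d(\ell_1,v),\dots,d(\ell_m,v))$. A sequence $D_{v_1},\dots,D_{v_\delta}$ is \emph{pseudo-monotonically increasing} (PMI) if each position $i$ has a coordinate $j(i)$ in which $D_{v_i}$ is strictly smaller than all later vectors.

\begin{theorem}[\cite{YAE}]
The dimension of SSC is at least the length of a longest PMI sequence.
\end{theorem}

A PMI sequence with entries at most $k$ has length
\begin{equation}\label{eq:pmi}
\delta\le mk+1.
\end{equation}
Indeed, the pairs $(j(i),D_{v_i,j(i)})$ with $i<\delta$ are distinct, and their second components lie in $\{0,\dots,k-1\}$.

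\subsection{Problem Description}
Each leader has a set of \emph{targets} $\calV_j\subseteq\calV$, with $\ell_j\in\calV_j$. A graph $\calH\supseteq\calG$ on $\calV$ is \emph{feasible} if $d_\calH(\ell_j,v)=d(\ell_j,v)$ for all $j$ and all $v\in\calV_j$.

\smallskip\noindent\textbf{Problem.} Find a feasible graph with as many edges as possible.\smallskip

Let $\tau$ be the number of edges added by an optimal solution. A \emph{$\rho$-approximation} returns a feasible graph that adds at least $\tau/\rho$ edges. Put $k=\max_j\max_{v\in\calV_j}d(\ell_j,v)$. We assume $k\ge2$, since otherwise the complete graph is feasible.

Both problems treated in \cite{ASJK} are special cases. \emph{Distance preserving edge augmentation} (DPEA) has one leader $a$ and $\calV_1=\{a,b\}$. To maintain the bound on SSC, one takes the nodes of a longest PMI sequence as the targets of every leader. In that case $k+1\le\delta\le mk+1$, so for fixed $m$ our approximation bounds also hold with $\delta$ in place of $k$.

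Our reductions use two known results. Given a bipartite graph $(A,B,F)$, it is NP-hard to compute the maximum of $|X||Y|$ over its \emph{bicliques}, that is, over $X\subseteq A$ and $Y\subseteq B$ with $X\times Y\subseteq F$ \cite{Peeters}. For each $\eta>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within $N^{1-\eta}$ \cite{Zuckerman}.

\section{Optimal Edge Augmentation While Preserving Distances}\label{sec:exact}
\subsection{From Clique Chains to Clique Grids}
A \emph{labeling} is a map $f=(f_1,\dots,f_m):\calV\to\{0,\dots,k\}^m$ such that each $f_j$ is Lipschitz and equals $d(\ell_j,\cdot)$ on $\calV_j$. Its \emph{clique grid} $\calH_f$ joins distinct nodes $u,v$ exactly when $\|f(u)-f(v)\|\le1$. For $m=1$ this is a clique chain whose cliques are the level sets of $f$.

\begin{theorem}\label{thm:grid}
Every clique grid $\calH_f$ is feasible, and every feasible graph is a subgraph of one. Hence the optimal solutions are exactly the clique grids with the most edges.
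\end{theorem}

\emph{Proof:} The Lipschitz property gives $\calG\subseteq\calH_f$. Along an edge of $\calH_f$, the function $f_j$ changes by at most one. So a path from $\ell_j$ to $v\in\calV_j$ has at least $f_j(v)=d(\ell_j,v)$ edges, and $\calH_f$ is feasible. Conversely, if $\calH$ is feasible, then $f_j=\min\{k,d_\calH(\ell_j,\cdot)\}$ defines a labeling with $\calH\subseteq\calH_f$. \qedbox

\subsection{Construction of Labelings}
The extreme labelings are given by the classical Lipschitz extension formulas \cite{McShane}:
\begin{align*}
L_j(v)&=\max\Big\{0,\ \max_{b\in\calV_j}\big(d(\ell_j,b)-d(b,v)\big)\Big\},\\
R_j(v)&=\min\{k,\ d(\ell_j,v)\}.
\end{align*}
Both functions are Lipschitz. By the triangle inequality, $L_j\le R_j$, and both equal $d(\ell_j,\cdot)$ on $\calV_j$. Every labeling has $f_j(v)$ in the integer interval $I_j(v)=[L_j(v),R_j(v)]$, which we call the \emph{range} of $v$.

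Any Lipschitz function $g$, which we call a \emph{guide}, has the \emph{projection}
\[
\pi_j[g]=\max\{L_j,\min\{g,R_j\}\}.
\]
Its value at $v$ is the point of $I_j(v)$ nearest to $g(v)$. Maxima and minima of Lipschitz functions are Lipschitz. Thus any guides $g_1,\dots,g_m$ give a labeling $(\pi_1[g_1],\dots,\pi_m[g_m])$. We omit the index $j$ when $m=1$.

\subsubsection*{Example}
The clique chain constructed in \cite{ASJK} corresponds to the constant guide $\lfloor k/2\rfloor$. Take a path $a=v_0,\dots,v_5=b$, replace $v_4$ by a clique of $t$ nodes, and join another clique of $t$ nodes to $v_2$ and $v_3$. Then $\pi[2]$ adds $t$ edges, whereas $\pi[3]$ adds $t^2$.

\subsection{The Optimal Clique Chain for Two Nodes}
\begin{theorem}\label{thm:six}
DPEA can be solved in polynomial time when $k\le6$.
\end{theorem}

\emph{Proof:} Let $f$ be an optimal labeling, with $n_i$ nodes on level $i$. All levels are nonempty. Moving the nodes other than $a$ from level $0$ to level $1$ loses no edge of $\calH_f$, and the same holds at the other end. So assume $n_0=n_k=1$. Every such labeling misses exactly one edge if $k=2$, and exactly $n-1$ edges if $k=3$. In these cases $\pi[1]$ is optimal.

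Let $k\ge4$. Move all nodes of level $1$ that are outside $\calN_a$ to level $2$. Each loses only its edge to $a$, which is not in $\calG$, and gains $n_3\ge1$ edges. Do the same at the other end. We may therefore assume that $f$ is \emph{normal}, meaning that levels $0,1,k-1,k$ are $\{a\},\calN_a,\calN_b,\{b\}$. Call the remaining nodes \emph{inner}. The labeling $\pi[c]$ is normal for $2\le c\le k-2$.

For $k=4$ there is only one normal labeling. For $k=5$, the number of missing edges is a constant plus $n_1n_3+n_2n_4$. This is affine in $n_2$, because $n_1$, $n_4$ and $n_2+n_3$ are fixed. Since $\pi[2]$ maximizes $n_2$ and $\pi[3]$ minimizes it, one of them is optimal.

For $k=6$, the number of missing edges is a constant plus $n_1(n_3+n_4)+n_2n_4+n_5(n_2+n_3)$. Since $n_1$, $n_5$ and $n_2+n_3+n_4$ are fixed, we have to minimize
\[
xy,\qquad\text{where }x=n_5-n_2,\quad y=n_1-n_4.
\]
Let $X_0,X_1,Y_0,Y_1$ be the sets of inner nodes with $R=2$, $L\le2$, $L=4$ and $R\ge4$, respectively. A normal labeling is determined by its levels $2$ and $4$, say $X$ and $Y$. The possible pairs $(X,Y)$ are exactly those with $X_0\subseteq X\subseteq X_1$ and $Y_0\subseteq Y\subseteq Y_1$ that are disjoint and have no edge of $\calG$ between them. In particular, $\pi[2]$, $\pi[3]$ and $\pi[4]$ are $(X_1,Y_0)$, $(X_0,Y_0)$ and $(X_0,Y_1)$.

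Suppose an optimal pair has $x\le0$. Shrinking $Y$ to $Y_0$ does not increase $xy$. With $Y=Y_0$ the objective is affine in $|X|$, so $\pi[2]$ or $\pi[3]$ is optimal. Likewise, if $y\le0$, then $\pi[3]$ or $\pi[4]$ is optimal.

Otherwise the optimal values $x,y$ lie in $\{1,\dots,n\}$. Then every possible pair $(X',Y')$ has positive values $x',y'$. For if, say, $x'\le0$, then $(X',Y_0)$ has objective at most $0<xy$, because $n_1-|Y_0|\ge y>0$. Now let $(X',Y')$ maximize $y|X'|+x|Y'|$. Then $yx'+xy'\le2xy$, and the arithmetic-geometric mean inequality gives $x'y'\le xy$.

To find this maximizer, form a bipartite graph on a copy of $X_1$, with weights $y$, and a copy of $Y_1$, with weights $x$. Join two copies if the nodes are equal or adjacent in $\calG$. The nodes of $X_0$ and $Y_0$ are isolated, since $R$ and $L$ are Lipschitz. So a maximum weight independent set is the required pair, and one minimum cut finds it. The algorithm tries all $n^2$ values of $(x,y)$ and the three projections, and keeps the best. \qedbox

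\begin{theorem}\label{thm:seven}
DPEA is NP-hard for every fixed $k\ge7$, even if $b$ is the unique node farthest from $a$.
\end{theorem}

\emph{Proof:} Let $(A,B,F)$ be a bipartite graph with nonempty sides, whose largest biclique has $\kappa$ edges. Start with a path $a=v_0,\dots,v_k=b$. For an integer $t$ chosen below, add:
\begin{itemize}
\item a set $C$ of $t|B|$ nodes joined to $v_0$ and $v_2$;
\item a set $C'$ of $t|A|$ nodes joined to $v_5$ and $v_7$;
\item for $i\in A$, a set $U_i$ of $t$ nodes joined to $v_2$ and $v_3$;
\item for $j\in B$, a set $W_j$ of $t$ nodes joined to $v_4$ and $v_5$;
\item for $(i,j)\in(A\times B)\setminus F$, one \emph{connector} joined to all of $U_i\cup W_j$.
\end{itemize}
Let $\Lambda$ count the path nodes and connectors, and put $t=3\Lambda(|A|+|B|)$. At most $\Lambda n=\Lambda^2+2t^2/3<t^2$ node pairs contain one of these $\Lambda$ nodes.

A biclique $(X,Y)$ gives a Lipschitz function as follows. Put $v_h$ on level $h$, $C$ on level $1$ and $C'$ on level $6$. Put $U_i$ on level $2$ if $i\in X$, and on level $3$ otherwise. Put $W_j$ on level $5$ if $j\in Y$, and on level $4$ otherwise. For $(i,j)\notin F$, the levels of $U_i$ and $W_j$ differ by at most two, so the connector can be placed. In particular $d(a,b)=k$. All other nodes are closer to $a$.

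In any labeling $f$, the path, $C$ and $C'$ have the levels just given. The nodes of $U=\bigcup U_i$ lie on levels $2,3$, and those of $W=\bigcup W_j$ on levels $4,5$. Suppose $x$ nodes of $U$ are on level $2$ and $y$ nodes of $W$ are on level $5$. Each of $C,U,W,C'$ is a clique of $\calH_f$, and the number of edges between these sets is
\[
t|B|x+(t|A|-x)(t|B|-y)+t|A|y=t^2|A||B|+xy.
\]
Because of the connectors, the indices $i$ with $U_i$ meeting level $2$ and the indices $j$ with $W_j$ meeting level $5$ form a biclique. So $xy\le t^2\kappa$, and a largest biclique attains equality. The optimal number of edges therefore lies in $[c+t^2\kappa,\,c+t^2(\kappa+1))$, where $c=2\binom{t|A|}2+2\binom{t|B|}2+t^2|A||B|$. This determines $\kappa$. \qedbox

With one leader $a$, the longest PMI sequence has length $\delta=1+\max_vd(a,v)$. A supergraph keeps this length exactly when it keeps $d(a,b)$ for some farthest node $b$. Trying each such $b$ gives the following.

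\begin{cor}
For one leader, a densest supergraph with the same distance-based bound $\delta$ can be found in polynomial time if $\delta\le7$. The problem is NP-hard for every fixed $\delta\ge8$.
\end{cor}

\section{Approximate Edge Augmentation While Preserving the Bound on SSC}\label{sec:approx}
\subsection{Projection Algorithm}
A non-adjacent pair $u,w$ is \emph{legal} if it is an edge of some feasible graph. A guide $g$ \emph{serves} the pair in coordinate $j$ if $|\pi_j[g](u)-\pi_j[g](w)|\le1$. A tuple of guides adds exactly the non-adjacent pairs that it serves in every coordinate. We use two facts repeatedly.
\begin{itemize}
\item[(F1)] For a legal pair and each $j$, the ranges $I_j(u)$ and $I_j(w)$ both meet $\{c,c+1\}$ for some $0\le c<k$.
\item[(F2)] If both ranges meet $\{c,c+1\}$, then each of the constant guides $c$ and $c+1$ serves the pair in coordinate $j$.
\end{itemize}
The first follows from Theorem~\ref{thm:grid}. The second holds because both projected values lie in $\{c,c+1\}$.

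\begin{prop}\label{prop:simple}
There is a polynomial-time $\lceil k/2\rceil^m$-approximation, even when $m$ is part of the input.
\end{prop}

\emph{Proof:} For each non-adjacent pair that satisfies the conclusion of (F1), use (F2) to choose a tuple of odd constants in $[1,k]$ that adds it. At most $\min\{n^2,\lceil k/2\rceil^m\}$ tuples are chosen, and together they add all legal pairs. Return the best. \qedbox

To lower the exponent, we let the ranges of one leader guide the labels of another.

\begin{algorithm}
\caption{Projection Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Compute $L_j$ and $R_j$ for all $j$.
\State Let $\mathcal F$ consist of the guides $c$, $c\pm L_i$ and $c\pm R_i$, for $1\le i\le m$ and integers $|c|\le2k$.
\State For each $(g_1,\dots,g_m)\in\mathcal F^m$, form the clique grid of $(\pi_1[g_1],\dots,\pi_m[g_m])$.
\State If $m=4$, also form the clique grids of Lemma~\ref{lem:four}.
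\State Return the clique grid with the most edges.
\end{algorithmic}
\end{algorithm}

Step 3 examines $O(k^m)$ tuples in $O(n^2)$ time each, and $k<n$.

\begin{theorem}\label{thm:approx}
For every fixed $m$, Algorithm~\ref{alg} is a polynomial-time $O(k^{\beta_m}\log^mk)$-approximation, with $\beta_m$ as in \eqref{eq:beta}.
\end{theorem}

\subsection{Analysis}
For an ordered pair of nodes, let
\[
J(u,w)=\{j:\ L_j(w)<L_j(u),\ R_j(u)<R_j(w)\}.
\]
These are the coordinates in which the range of $u$ lies strictly inside that of $w$. The sets $J(u,w)$ and $J(w,u)$ are disjoint. The first lemma handles two coordinates with a single parameter.

\begin{lem}\label{lem:pair}
For $i\ne j$ there are $O(k)$ pairs $(g_i,g_j)\in\mathcal F^2$ such that every legal pair with $i\notin J(w,u)$ and $j\notin J(u,w)$ is served in both coordinates by one of them.
\end{lem}

\emph{Proof:} Since $i\notin J(w,u)$, we have $R_i(u)\le R_i(w)$ or $-L_i(u)\le-L_i(w)$. \emph{Reflecting} a coordinate replaces $(L,g,R)$ by $(-R,-g,-L)$. It negates the projection and does not change which pairs are served. After one of the four choices of reflections of $i$ and $j$,
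\[
R_i(u)\le R_i(w),\qquad R_j(w)\le R_j(u).
\]
Put $c=R_i(u)-R_j(w)$, so that $|c|\le2k$, and take
\[
g_i=R_j+c,\qquad g_j=R_i-c.
\]
Then $g_i(u)\ge R_i(u)$, so $\pi_i[g_i](u)=R_i(u)$. Also $g_i(w)=R_i(u)\le R_i(w)$, and $L_i(w)\le R_i(u)+1$ by (F1). So $\pi_i[g_i](w)$ is $R_i(u)$ or $R_i(u)+1$. Exchanging $(i,u)$ with $(j,w)$ shows that $g_j$ serves the pair too. Undoing the reflections gives at most $4(4k+1)$ pairs of guides, all in $\mathcal F$. \qedbox

Lemma~\ref{lem:pair} cannot combine two coordinates of $J(u,w)$. For $j\in J(u,w)$, put
\[
s_j=\min\{R_j(w)-L_j(u),\ R_j(u)-L_j(w)\}\in[1,k].
\]
The \emph{scale} $\sigma_j$ of the pair is the power of two with $\sigma_j\le s_j<2\sigma_j$. Small scales need few guides. For large scales, we trade edges of an optimal solution for other edges.

\begin{lem}\label{lem:scale}
Let $f$ be a labeling. Let $A$ be a set of ordered pairs $(u,w)$, each an edge of $\calH_f$ but not of $\calG$, that have the same nonempty set $J=J(u,w)$ and the same scales. Put $\Sigma=\prod_{j\in J}\sigma_j$.

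(a) For $j\in J$, each pair of $A$ is served in coordinate $j$ by one of the $2\sigma_j$ guides $R_j-s$ and $L_j+s$ with $\sigma_j\le s<2\sigma_j$.

(b) Some tuple of constant guides in $[0,k]$ adds at least $|A|\Sigma/(4k)^m$ edges.
\end{lem}

\emph{Proof:} (a) If $s=R_j(w)-L_j(u)$, then $R_j-s$ equals $L_j(u)\in I_j(w)$ at $w$ and is below $L_j(u)$ at $u$. So it projects to $L_j(u)$ at both nodes. Symmetrically, if $s=R_j(u)-L_j(w)$, then $L_j+s$ projects to $R_j(u)$ at both.

(b) Give each pair of $A$ a signature, consisting of a number $c_j$ and possibly a mark for each coordinate.
\begin{itemize}
\item If $j\notin J$, take $c_j$ from (F1).
\item If $j\in J$ and $I_j(u)$ contains a multiple of $\sigma_j$, let $c_j$ be such a multiple.
\item Otherwise \emph{mark} $j$, and let $c_j$ be the multiple of $\sigma_j$ with $I_j(u)\subseteq[c_j+1,c_j+\sigma_j-1]$.
\end{itemize}
A coordinate outside $J$ has at most $k$ outcomes, and one in $J$ has at most $2(k/\sigma_j+1)\le4k/\sigma_j$. So some $B\subseteq A$ with $|B|\ge|A|\Sigma/(4k)^m$ has a common signature.

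In each unmarked coordinate use the guide $c_j$. The range of every node occurring in $B$ meets $\{c_j,c_j+1\}$, so by (F2) this guide serves any two such nodes. If no coordinate is marked, all pairs of $B$ are added.

Otherwise, let $W$ be the set of second nodes of pairs in $B$. Choose $w_0\in W$ for which $U=\{u:(u,w_0)\in B\}$ is largest. Then $|U||W|\ge|B|$. In a marked coordinate $j$, the inequality $s_j\ge\sigma_j$ gives
\begin{equation}\label{eq:wide}
I_j(w)\supseteq[c_j-1,\ c_j+\sigma_j+1]\quad\text{for all }w\in W.
\end{equation}
Use the constant guide $z_j=f_j(w_0)$ there. For $u\in U$, it is within one of $f_j(u)\in I_j(u)$. Thus $z_j\in[c_j,c_j+\sigma_j]$, and the projected value at $u$ is within one of $z_j$. By \eqref{eq:wide}, the projected value at each $w\in W$ is $z_j$. So all of $U\times W$ is served in every coordinate.

Finally, \eqref{eq:wide} gives $R_j(w)\ge R_j(u)+2$ for all $u\in U$ and $w\in W$. Since $R_j$ is Lipschitz, $U$ and $W$ are disjoint and $\calG$ has no edge between them. Hence $|U||W|$ edges are added. \qedbox

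The last lemma is needed only for four leaders.

\begin{lem}\label{lem:four}
Let $m=4$. A list of clique grids with the following property can be computed in polynomial time. If $f$ is a labeling, and $A$ is a set of ordered pairs added by $\calH_f$ with a common set $J(u,w)$ of size three, then some member of the list adds $\Omega(|A|/(k^2\log^2k))$ edges.
\end{lem}

\emph{Proof:} The list contains the grids of Step 3 and the following ones. Choose a coordinate $i$, guides from $\mathcal F$ for the other three, and an integer $1\le s\le2k$. Let $P$ consist of the non-adjacent pairs $(u,w)$ that are served in those three coordinates and satisfy
\[
R_i(u)-L_i(u)<s\le R_i(w)-L_i(u).
\]
No pair occurs in $P$ in both orders, since $R_i(u)<R_i(w)$. Find a Lipschitz function $g$, with $L_i\le g\le R_i$, that maximizes the number of $(u,w)\in P$ with $g(w)=L_i(u)$. This number is linear in the Boolean variables $[g(v)\ge h]$. The constraints fix some of the variables, and say that $g(v)\ge h$ implies $g(v')\ge h-1$ for $v'\in\calN_v\cup\{v\}$. This is a maximum closure problem, which one minimum cut solves \cite{Picard}. Use the guide $\min\{g,R_i-s\}$ in coordinate $i$. It projects to $L_i(u)$ at both nodes of each counted pair, so all counted pairs are added.

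Now consider $A$. Apply Lemma~\ref{lem:pair} to one coordinate in $J$ and the coordinate outside $J$. Call the other two $i$ and $j$. Losing a factor $O(\log^2k)$, pass to $A'\subseteq A$ on which $\omega_h\le|I_h(u)|<2\omega_h$ for $h=i,j$, with fixed powers of two $\omega_h\le k$. Name the coordinates so that $\omega_i\le\omega_j$, and put $s=2\omega_i$. Each range $I_j(u)$ contains a multiple of $\omega_j$, and this constant serves the pair in coordinate $j$. So some guides for the three coordinates other than $i$ serve a set $B\subseteq A'$ of size $\Omega(|A'|\omega_j/k^2)$.

If at least half of $B$ has $R_i(w)-L_i(u)<s$, then one of the guides $R_i-c$ with $0<c<s$ serves $\Omega(|B|/s)$ of these pairs, as in Lemma~\ref{lem:scale}(a). Otherwise half of $B$ lies in $P$. For these pairs $f_i(w)-L_i(u)\in[-1,s]$. If $e$ is its most frequent value, then $g=\pi_i[f_i-e]$ satisfies $g(w)=L_i(u)$ for $\Omega(|B|/s)$ pairs of $P$. In both cases $\Omega(|A'|/k^2)$ edges are added, because $s\le2\omega_j$. \qedbox

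\emph{Proof of Theorem~\ref{thm:approx}:} Let $\calH_f$ be optimal. Order each added edge as $(u,w)$ so that $|J(u,w)|\ge|J(w,u)|$. A set $A$ of at least $\tau/3^m$ of these pairs has common sets $J=J(u,w)$ and $J'=J(w,u)$. Put $\nu=|J|$.

\emph{Case 1: $\nu\le\lceil m/2\rceil$.} List the coordinates with $J$ first and $J'$ last. The first $\lfloor m/2\rfloor$ avoid $J'$, and the last $\lfloor m/2\rfloor$ avoid $J$. Match these two groups and apply Lemma~\ref{lem:pair} to each matched couple. If $m$ is odd, use (F1) and (F2) in the remaining coordinate. This gives $O(k^{\lceil m/2\rceil})$ tuples that together add all of $A$. One of them adds $\Omega(\tau/k^{\lceil m/2\rceil})$ edges.

\emph{Case 2: $\nu>\lceil m/2\rceil$.} Losing a factor $O(\log^mk)$, pass to $A'\subseteq A$ with common scales, whose product is $\Sigma$. Put
\[
\theta=\frac{2\nu-m}{\nu},\qquad\gamma=\frac{\nu}{1+\theta}=\frac{\nu^2}{3\nu-m}.
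\]
If $\Sigma\ge k^\gamma$, then Lemma~\ref{lem:scale}(b) gives $\Omega(|A'|/k^{m-\gamma})$ added edges.

If $\Sigma<k^\gamma$, match the $m-\nu$ coordinates outside $J$ with the $m-\nu$ coordinates of $J$ that have the largest scales, and apply Lemma~\ref{lem:pair}. The scales of the other $2\nu-m$ coordinates of $J$ have product at most $\Sigma^\theta$. Apply Lemma~\ref{lem:scale}(a) to them. This gives $O(k^{m-\nu+\theta\gamma})=O(k^{m-\gamma})$ tuples that together add all of $A'$.

So in Case 2 the factor is $O(k^{m-\gamma}\log^mk)$. Since $(3\nu-2m)^2\ge0$, we have $\gamma\ge4m/9$. The two cases thus give the exponent $\max\{\lceil m/2\rceil,5m/9\}$, which equals $\beta_m$ unless $m\in\{2,4\}$. For these two values, Case 2 has either $\nu=m$, where $m-\gamma=m/2$, or $(m,\nu)=(4,3)$, where we apply Lemma~\ref{lem:four} to $A$ instead. \qedbox

\subsection{A Lower Bound on the Approximation Factor}
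\begin{theorem}\label{thm:hard}
Fix $m\ge1$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, the problem with $m$ leaders has no polynomial-time $O(k^{\lceil m/2\rceil-\varepsilon})$-approximation. This holds even if the targets of every leader are the nodes of a given longest PMI sequence.
\end{theorem}

We place the vertices of an independent set instance at grid points and encode its edges by paths. The encoding fails for certain pairs of points, so we first bound their effect. For $x,y\in\mathbb Z^m$, let $\mu(x,y)=\max_i(y_i-x_i)$. Call $x$ and $y$ \emph{tied} if $\mu(x,y)=\mu(y,x)$.

\begin{lem}\label{lem:ties}
Given $S\subseteq\{0,\dots,q-1\}^m$, one can find in polynomial time a set $S'\subseteq S$, no two points of which are tied, such that $|S|\le m!\,q^{\lfloor m/2\rfloor}|S'|^m$.
\end{lem}

\emph{Proof:} Let $a_m$ be the largest size of a pairwise tied set, so that $a_1=1$, and put $a_0=1$. Let $m\ge2$ and fix a point $x$ of such a set. For any other point $y$, the largest and smallest entries of $y-x$ are opposite and nonzero. So every point of the set satisfies $y_i+y_j=x_i+x_j$ for some $i<j$. Group the points by $(i,j,y_i)$. Within a group, coordinates $i$ and $j$ are constant, and deleting them leaves distinct, pairwise tied points. Hence $a_m\le\binom m2q\,a_{m-2}$, which gives $a_m\le m!\,q^{\lfloor m/2\rfloor}$.

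Write $x\prec_jy$ if $x_i+x_j<y_i+y_j$ for all $i$, including $i=j$. This is a strict partial order, and it is equivalent to $y_j-x_j>\mu(y,x)$. So two points are untied exactly when they are comparable in some $\prec_j$. Let $S'$ be a longest chain of $S$ among these $m$ orders. As in Mirsky's theorem \cite{Mirsky}, record for each point and each $j$ the size of the longest $\prec_j$-chain of $S$ ending at that point. There are at most $|S'|^m$ records, and points with equal records are pairwise tied. \qedbox

\emph{Proof of Theorem~\ref{thm:hard}:} Let $\Gamma$ be a graph with $N$ vertices. Identify them with distinct points of $\{0,\dots,q-1\}^m$, where $q=\lceil N^{1/m}\rceil$. Put $M=10q$, $k=2M$ and $p_x=M\one+5x$.

\emph{Construction.} Start with $Q=\{0,\dots,k\}^m$, in which $z$ and $z'$ are adjacent if $\|z-z'\|=1$. The leader $\ell_j\in Q$ has $0$ in coordinate $j$ and $k$ elsewhere. For each vertex $x$ of $\Gamma$, add two cliques $U_x$ and $W_x$ of $t$ nodes each. Join all of $U_x$ to $p_x$ and $p_x+\one$. Join all of $W_x$ to $p_x+2\cdot\one$ and $p_x+3\cdot\one$.

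For each untied edge $xy$ of $\Gamma$, name its ends so that $\mu=\mu(x,y)>\mu(y,x)$. Then $\mu\ge1$, since $\mu(x,y)+\mu(y,x)\ge0$. Add a \emph{connecting path} on $5\mu-3$ new nodes. Join its first node to all of $W_x$ and its last node to all of $U_y$. Thus
\begin{equation}\label{eq:conn}
d(w,u)\le5\mu-2\qquad(w\in W_x,\ u\in U_y).
\end{equation}
Let $\Lambda$ count the nodes of $Q$ and of the connecting paths, and put $t=3N\Lambda$. The graph $\calG$ has size polynomial in $N$. At most $\Lambda n=\Lambda^2+2t^2/3\le t^2$ node pairs contain one of these $\Lambda$ nodes.

\emph{Maps from independent sets.} Let $X$ be independent in $\Gamma$. Define $f^X(z)=z$ on $Q$. Give $(U_x,W_x)$ the values $(p_x+\one,\,p_x+2\cdot\one)$ if $x\in X$, and $(p_x,\,p_x+3\cdot\one)$ otherwise. For an untied edge named as above, the value of $U_y$ minus that of $W_x$ is $5(y-x)-h\one$ with $h\in\{2,3\}$. Its entries are at most $5\mu-2$ and at least $-5(\mu-1)-3=-(5\mu-2)$. So the connecting path can be mapped to a walk in $Q$, with pauses, between these two values. Every coordinate of $f^X$ is then Lipschitz. It follows that $d(z,z')=\|z-z'\|$ on $Q$.

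\emph{The PMI sequence.} If $z\in Q$ has $z_i+z_j\ge k$ for all $i\ne j$, then $D_z=z$. For $0\le h<k$ and $1\le j\le m$, let $z^{h,j}$ have $h$ in coordinate $j$ and $k$ elsewhere, with one exception. If $m\ge2$, then $z^{M,j}$ has $M$ in coordinate $j$, $k$ in coordinate $j+1$ (cyclically), and $M+1$ elsewhere. List these nodes in lexicographic order of $(h,j)$ and append $k\one$. All of them satisfy $D_z=z$, and every node after $z^{h,j}$ exceeds $h$ in coordinate $j$. So they form a PMI sequence of length $mk+1$.

The cliques are within distance $M+5q$ of each leader, and the connecting paths have fewer than $5q$ nodes. So all nodes of $\calG$ are within distance $k$ of each leader. By \eqref{eq:pmi}, the sequence is a longest one. Its nodes, which include the leaders, are the targets. Each $f^X$ is now a labeling, and it adds all edges between $U_x$ and $W_x$ for $x\in X$. Hence
\begin{equation}\label{eq:complete}
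\tau\ge t^2\operatorname{ind}(\Gamma),
\end{equation}
where $\operatorname{ind}(\Gamma)$ is the independence number.

\emph{Independent sets from feasible graphs.} Let $\calH$ be feasible, with $\calH\subseteq\calH_f$. For each $j$, some target $b_j$ has $k$ in coordinate $j$ and $M$ or $M+1$ in all others. A point $z\in\{M,\dots,M+5q\}^m$ has $d(\ell_j,z)=z_j$ and $d(z,b_j)=k-z_j$. This forces $f(z)=z$. Therefore
\[
f(U_x)\subseteq p_x+\{0,1\}^m,\qquad f(W_x)\subseteq p_x+\{2,3\}^m.
\]
In particular, $\calH$ has no edge between the cliques of different vertices of $\Gamma$. Let $S$ be the set of $x$ for which $\calH$ has an edge between $U_x$ and $W_x$. Then $\calH$ adds at most $(|S|+1)t^2$ edges.

For $x\in S$, some node of $U_x$ has label $p_x+\one$ and some node of $W_x$ has label $p_x+2\cdot\one$. Suppose $S$ contained an untied edge $xy$, named as above. Then a node of $U_y$ and a node of $W_x$ would have labels differing by $5(y-x)-\one$. This vector has an entry $5\mu-1$, contradicting \eqref{eq:conn}. So the set $S'$ that Lemma~\ref{lem:ties} extracts from $S$ is independent in $\Gamma$.

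\emph{The gap.} Put $\eta=\varepsilon/(4m^2)$, and let $\calH$ come from an $O(k^{\lceil m/2\rceil-\varepsilon})$-approximation. If $\operatorname{ind}(\Gamma)>N^{1-\eta}$, then \eqref{eq:complete} gives
\[
|S|+1=\Omega\big(q^{\lfloor m/2\rfloor+\varepsilon-m\eta}\big).
\]
Hence $|S'|=\Omega(q^{3\varepsilon/(4m)})=\Omega(N^{3\eta})$, which is at least $N^\eta$ for large $N$. If $\operatorname{ind}(\Gamma)\le N^{1-\eta}$, then a single vertex is within a factor $N^{1-\eta}$ of the optimum. In both cases $\max\{1,|S'|\}$ approximates $\operatorname{ind}(\Gamma)$ within $N^{1-\eta}$. By \cite{Zuckerman}, $\mathrm P=\mathrm{NP}$. \qedbox

The same reduction applies to randomized algorithms, under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In particular, for fixed $\alpha>0$, polynomially many runs of the randomized algorithm of \cite{ASJK} then cannot add $\alpha\tau$ edges with constant probability on all inputs, even with one leader.

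\section{Conclusion}\label{sec:con}
Clique grids describe the optimal augmentations for any collection of prescribed distances. Assuming $\mathrm P\ne\mathrm{NP}$, six is the largest distance for which the single-pair problem can be solved in polynomial time. Under the same assumption, $\lceil m/2\rceil$ is the optimal exponent of $k$ in the approximation factor for $m\le5$ and $m=7,9$. For the other values of $m$, we have only placed this exponent between $\lceil m/2\rceil$ and $5m/9$. Our inapproximability result concerns the number of added edges under prescribed distances. We leave open the best factor for the total number of edges, and the variant with several leaders in which the PMI sequence may be chosen anew after augmentation.

\end{document}
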